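# Short-Horizon Value Guidance Is Optimal for Every Simulator: A Converse Theorem for Sim-to-Real Fine-Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Simulation-Guided Fine-Tuning (SGFT; Yin et al., 2025) adapts a robot by freezing a value function learned in simulation and optimizing it over short real-world horizons. Its premise is that the real system can reproduce the simulator's motions, although with different and unknown actions. Existing theory shows that this recipe performs well when the value function is *improvable*. We prove the converse: under that premise, whatever *any* algorithm can guarantee from $n$ real episodes is certified by a value function that is improvable at a horizon logarithmic in $n$. More precisely, every simulator determines values $v_1\le v_2\le\cdots$, computable by dynamic programming without real data. With $A$ real actions and $N$ candidate models, a return strictly between $v_{H-1}$ and $v_H$ costs $\tilde\Theta(A^H\log N)$ episodes as $A$ grows, and a variant of SGFT attains this cost. We also show that at $H=1$ the number of episodes is independent of the length of the task, in arbitrary state spaces, and that this fails for every $H\ge2$.

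## 1 Introduction

Simulators supply robots with almost unlimited experience, but the actions that work in simulation often fail on hardware. What a simulator gets right is coarser. It shows which motions are possible, and leaves open how to produce them.

Yin et al. (2025) built SGFT on this observation. The method shapes the real reward with a simulated value function and shortens the learning horizon to a few steps. It works well on contact-rich tasks, and its analysis bounds the bias of the short horizon when the value function is improvable.

However, SGFT discards nearly everything the simulator knows. It keeps one number per state, never updates that number, and ignores long-range consequences of real actions. A learner could instead identify hidden parameters, transfer exploration policies, or test long predictions against the simulator. *Can any method extract more from a simulator than a frozen value function and a short horizon?*

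We show that, up to polynomial factors, none can, if what is known about reality is that it can reproduce the simulated motions. This holds for each simulator separately. Our contributions are the following:

1. For every simulator and horizon $H$ we construct the best improvable critic $V_H$. Its initial value $v_H$ is attainable with order $A^H\log N$ real episodes.
2. For every simulator we prove that exceeding $v_H$ requires order $A^{H+1}\log N$ episodes, up to a factor $\log A$, even with resets and a correct model class. Efficient transfer is therefore possible if and only if a short-horizon improvable critic exists.
3. We determine the worst-case dependence on the task length $T$. At $H=1$, a weighted vote reaches accuracy $\epsilon$ in $O(A\log N/\epsilon^2)$ episodes for every $T$. At $H\ge2$, order $TA^H\log N/\epsilon^2$ is sufficient and, up to a factor $H$ and a logarithm, necessary.

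Together, the first two results play the role for learning that converse Lyapunov theorems play for stability: the certificate used to prove success must exist whenever success is possible.

## 2 Related Work

**Simulation-to-Reality Transfer.** Wagenmaker et al. (2024) transfer exploration policies between low-rank MDPs that are close in total variation. Qu et al. (2024) study tabular dynamics shifts. We allow the same action to have unrelated effects in the two domains. Dong et al. (2026) give further empirical support for value transfer and stress training the critic on a broad set of states.

**Guidance from Value Functions.** Potential-based shaping is due to Ng et al. (1999). Sun et al. (2018), Cheng et al. (2021) and Westenbroek et al. (2022) combine value guidance with shorter horizons. We take the notion of improvability from Cheng et al. (2021). Ross and Bagnell (2014) and Cheng et al. (2020) reduce value-guided learning to online learning. These works give sufficient conditions for a given critic to help. We ask whether a good critic must exist.

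**Lower Bounds.** Combination locks give exponential lower bounds for rich observations (Krishnamurthy et al., 2016), approximate values (Du et al., 2020) and unknown abstractions (Modi et al., 2020). Known latent dynamics (Amortila et al., 2024) and accurate pretrained critics (Li and Zhang, 2026) can also fail to help. Each of these results chooses its own hard instance. We must build a lock around an *arbitrary given* simulator, so that the learner is held to exactly the value of the best critic. The decision-estimation coefficient (Foster et al., 2021) applies to general model classes, but does not identify this value or the form of an optimal learner.

**Abstraction and Multi-Step Certificates.** Our assumption is a one-sided MDP homomorphism (Ravindran and Barto, 2002), related to probabilistic simulation (Segala and Lynch, 1995). The critic $V_1$ is the lower value of a game-based abstraction (Kwiatkowska et al., 2006). Multi-step improvability resembles state-dependent drift conditions (Meyn and Tweedie, 1994).

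**Horizon-Free Learning.** Bounds nearly or entirely free of $T$ are known for tabular MDPs (Zhou et al., 2026) and under bounded eluder dimension (Wang et al., 2024). Ours uses an improvable critic in place of such structure, and competes with that critic's value.

## 3 Preliminaries

A task lasts $T$ steps. The quantities measurable in both simulation and reality form a *reading* $z\in Z=Z_0\sqcup\dots\sqcup Z_T$, where $Z_0=\{z_0\}$. A known reward $r:Z_T\to[0,1]$ is paid at the end. Cumulative or discounted returns are covered by appending the running total to the reading.

A *system* has states, a reading $z(s)$ for each state, finitely many actions, and a transition kernel that advances the reading from $Z_t$ to $Z_{t+1}$. All distributions are countably supported. The state and reading sets are otherwise arbitrary.

The *simulator* is a known system with states $X$, kernel $p_{sim}$ and actions $U$, which we call *commands*. Every reading belongs to some simulator state. A simulator state may contain more than its reading, such as randomized physical parameters or unsensed contact variables. Fixing a pretrained policy in the loop gives $|U|=1$.

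A *world* is a system with states $S$, actions $[A]$, kernel $p$, and an initial distribution on states that read $z_0$. The agent observes the full state $s$.

**Definition 1.** A world *follows* the simulator if there is a map $\chi:S\to X$ that preserves readings and has the following property. For every nonterminal $s$ and every command $u$, some action $a$ satisfies
$$s'\sim p(\cdot\mid s,a)\quad\Longrightarrow\quad \chi(s')\sim p_{sim}(\cdot\mid\chi(s),u).$$

This formalizes the premise of Yin et al. that simulated motions are feasible in reality. The learner knows neither $\chi$ nor the matching actions.

A *model class* is a set of at most $N$ worlds with common states, readings and initial distribution. A learner is given the simulator and a class containing the real world. It runs $n$ episodes and outputs a policy, which may be randomized and history-dependent. The best return that the simulator allows one to guarantee is
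$$R(n,A,N)=\inf_{\mathcal M}\ \sup_{\text{learner}}\ \min_{M\in\mathcal M}\ \mathbb E[\text{return of the output policy in }M],$$
where $\mathcal M$ ranges over model classes whose members follow the simulator. Throughout, $A\ge3|U|$ and $N\ge2$.

## 4 Fine-Tuning with the Best Improvable Critic

We change SGFT in two ways. The critic is trained to be improvable, and the agent executes plans that may stop before $H$ steps have elapsed.

### 4.1 Training the Critic in Simulation

A *critic* is a function $V:Z\to[0,1]$ equal to $r$ on $Z_T$. We write $V(s)$ for $V(z(s))$. In any system, set $L_0=V$ and, for $h\ge1$,
$$Q_h(s)=\max_a\mathbb E[L_{h-1}(s')\mid s,a],\qquad L_h(s)=\max\{V(s),Q_h(s)\}.\tag{1}$$
At terminal states, $L_h=r$. Thus $Q_H(s)-V(s)$ is the largest expected sum of shaped rewards $V(s')-V(s)$ obtainable by acting for between $1$ and $H$ steps.

Define the critic $V_H$ and its initial value by
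$$V_H(z)=\inf_{x\in X:\ z(x)=z}Q_H^{sim}(x),\qquad v_H=V_H(z_0),\tag{2}$$
where $Q^{sim}_H$ is computed from $V_H$. The right side involves only later readings, so (2) is a backward recursion. For a finite simulator it takes $O(H|U||X|^2)$ operations.

**What does this critic measure?** It is the value of a game played in the simulator. The robot must pause at least once every $H$ steps. At the start and at each pause, an opponent resets all hidden variables, keeping the reading fixed.

### 4.2 The Real-World Training Loop

Each model $M_i$ supplies a deterministic *plan*. With $h$ steps left, starting from $h=H$, the plan takes an action attaining $Q_h^{M_i}$. After each transition it stops if the state is terminal, if no steps are left, or if $V(s)\ge Q_h^{M_i}(s)$. In $M_i$, the expected value of $V$ when the plan stops is $Q_H^{M_i}$ at its starting state.

Running a plan produces a *segment* $\xi=(s_0,a_0,\dots,s_\tau)$. A plan *agrees* with $\xi$ if, shown these states, it takes these actions and stops exactly at $s_\tau$. Our first algorithm applies EXP4 (Auer et al., 2002) to segments.

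> **Algorithm 1: Segment-SGFT.** Start with weights $\omega_i=1$. In each episode, repeat until a terminal state is reached:
> 1. Draw a plan with probability proportional to its weight and run it, producing $\xi$.
> 2. Let $q$ be the fraction of weight on plans that agree with $\xi$.
> 3. Multiply the weights of those plans by $\exp(-\eta(1-V(s_\tau))/q)$.

At $H=1$, plans are ordinary policies and random exploration is unnecessary. We use a variant of weighted majority (Littlestone and Warmuth, 1994) whose step size depends on the critic.

> **Algorithm 2: Plurality-SGFT.** Start with weights $\omega_i=1$. At each nonterminal state $s$:
> 1. Play the action recommended by the largest fraction $q$ of the weight, and observe $s'$.
> 2. Set $\beta=e^{\lambda(V(s)-1)}/(Aq)$.
> 3. Multiply the weight of each policy that recommended this action by $\exp(\lambda\beta(V(s')-V(s)))$.

Both algorithms output the following policy: choose a training episode uniformly, restore the weights held at its start, and run the algorithm for one episode. Its expected return is the expected average training return.

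One can also fit a model and plan in it, as Yin et al. do. We schedule the fits by forward training (Ross and Bagnell, 2010).

> **Algorithm 3: Model-Based SGFT.** For $t=0,\dots,T-1$:
> 1. Run $m$ episodes, using plan $\sigma_{t'}$ for any segment that starts at time $t'<t$.
> 2. Whenever a segment is due to start at time $t$, take and record $\min(H,T-t)$ uniformly random steps.
> 3. Let $\sigma_t$ be the plan of a maximum-likelihood model for these records.
>
> Output the policy that uses $\sigma_t$ for any segment starting at time $t$.

## 5 Theoretical Analysis

We use the following multi-step form of improvability. At $H=1$ it is the condition of Cheng et al. (2021) and Yin et al. (2025).

**Definition 2.** A critic is *$H$-improvable* in a system if $Q_H(s)\ge V(s)$ at every nonterminal state.

Lemma 1 shows that $V_H$ is the largest critic that is $H$-improvable in the simulator, and that it stays $H$-improvable in every world that follows the simulator. It also shows that $v_1\le\dots\le v_T$, and that no amount of data can guarantee more than $v_T$.

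**Pedagogical Example.** A peg starts aligned. Under the simulator's single command, an aligned peg stays aligned and a jammed peg stays jammed. The reward is 1 if it ends aligned. The reading shows its condition only at multiples of $L$, where $L$ divides $T$.

Every uninformative reading is shared by a jammed state, so $V_H$ vanishes there. Hence $v_H=0$ for $H<L$, while $v_H=1$ for $H\ge L$. The example also explains early stopping: a fixed window that ends on an uninformative reading gives all plans the same score, whatever the critic.

**Geometric Insight.** If the reading determines the simulator state, then (2) at $H=1$ is the Bellman equation, so $V_1=V^*_{sim}$ and $v_1=v_T$. The ordinary simulated value function with $H=1$ is then the right choice, however much the real actions differ. Under Definition 1, longer horizons are needed only for motions that pass through readings from which progress cannot be verified.

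**Main Theoretical Result.** For comparison, Theorem 1 of Yin et al. bounds suboptimality at discount $\gamma$ by $O(\frac{\gamma}{1-\gamma}\alpha H+\gamma^H\epsilon)$. It assumes an improvable, $\epsilon$-accurate critic and a uniformly $\alpha$-accurate model. The next result assumes neither, counts real episodes, and bounds all algorithms.

Let $B=\lfloor A/|U|\rfloor\ge3$, and let $K_H$ be the maximum of $fc^{H-1}$ over positive integers with $f+c\le B$. Taking $f=1$ or $f=\lfloor B/H\rfloor$ shows that
$$2^{H-1}\le K_H\le A^H,\qquad\text{and}\qquad K_H\ge \frac{B^H}{2eH}\ \text{ if }B\ge H\ge2.\tag{3}$$

**Theorem 1.** *The following hold for every simulator.*

*(a) For $1\le H\le T$, Algorithm 1 with critic $V_H$ achieves*
$$R(n,A,N)\ \ge\ v_H-2\sqrt{TA^H\log N/n}.$$

*(b) For $2\le H\le T$, $N\ge A^H$ and $d=\lfloor\log N/\log K_H\rfloor$,*
$$R(n,A,N)\ \le\ v_{H-1}+\frac{4T}{K_H}\Big(\frac nd+1\Big).$$
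*This bound also holds for learners that may sample $nT$ transitions at any state-action pairs they choose.*

The hard worlds in (b) contain no implausible single steps. Under every action, the law of the next reading is one that some simulator state with the current reading produces under some command.

**Corollary 1 (Exact exponent).** *Let $v_{H-1}<v<v_H$ and $\epsilon=\min(v-v_{H-1},\,v_H-v)$. Suppose $N\ge A^H$ and $K_H\ge8T/\epsilon$. The least $n$ with $R(n,A,N)\ge v$ satisfies*
$$\frac{\epsilon}{16\,TH\log A}\,K_H\log N\ \le\ n\ \le\ \Big\lceil\frac{4T}{\epsilon^2}A^H\log N\Big\rceil.$$
*Moreover, for every non-integer $\alpha>1$,*
$$\lim_{A\to\infty}R(\lceil A^\alpha\rceil,A,A^T)=v_{\min(\lfloor\alpha\rfloor,T)}.$$

On a logarithmic scale, the optimal learning curve is therefore a staircase. It rises only at integer powers of $A$, and its heights are the values of the critics (2). When $|U|=1$ and $A\ge H$, the two sample bounds differ by a factor $O(T^2H^2\epsilon^{-3}\log A)$, uniformly over simulators.

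**Corollary 2 (Converse theorem).** *Suppose $R(n,A,A^T)\ge v$ and $0<\epsilon\le1$. Put*
$$H=\min\{T,\ \lceil\log_2(4T(n+1)/\epsilon)\rceil\}.$$
*Then a single critic with initial value at least $v-\epsilon$ is $H$-improvable in every world that follows the simulator.*

For fixed $A$, Theorem 1(a) then reaches $v-2\epsilon$ in $\mathrm{poly}(n,T,1/\epsilon)\log N$ episodes. Any sample-efficient transfer method can thus be replaced by short-horizon optimization of a frozen, memoryless critic. That critic depends on neither the model class nor the real data.

**Dependence on the Task Length.** SGFT aims to move the cost of long horizons into simulation. At $H=1$ this succeeds completely.

**Theorem 2.** *Let $V$ be a critic and $v=V(z_0)$. Suppose one of $N$ given deterministic policies satisfies $\mathbb E[V(s')\mid s,\pi(s)]\ge V(s)$ at every nonterminal real state. For a suitable $\lambda$, the returns $r_1,\dots,r_n$ of Algorithm 2 satisfy*
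$$nv-\sum_{k=1}^n\mathbb E r_k\ \le\ \sqrt{2vnA\log N}+A\log N.$$
*In particular, for every simulator, $O(A\log N/\epsilon^2)$ episodes guarantee return $v_1-\epsilon$.*

For every longer horizon, the factor $T$ in Theorem 1(a) is necessary.

**Theorem 3.** *Let $2\le H\le T$ and $0<\epsilon\le1/4$. Suppose $K=\lfloor T/H\rfloor A^{H-1}(A-1)$ is at most $N$. There is a simulator with one command for which $R(n,A,N)\le v_H-\epsilon/8$ whenever*
$$n\le\frac{K}{24\epsilon^2}\Big\lfloor\frac{\log N}{\log K}\Big\rfloor.$$

Finally, model fitting and short-horizon planning attain the optimal power of $A$.

**Proposition 1.** *Suppose the real world follows the simulator. With probability at least $1-\delta$, Algorithm 3 with critic $V_H$ outputs, after $mT$ episodes, a policy with return at least $v_H-2T\sqrt{2A^H\log(NT/\delta)/m}$.*

All proofs are in Appendix A.

## 6 Limitations and Future Work

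The converse concerns what Definition 1 guarantees. Stronger knowledge can permit faster learning, for example knowledge that long random rollouts are informative (Laidlaw et al., 2023). Definition 1 also lets a wrong action change the hidden parameters. If they are known to be constant over the whole real state space, the appropriate model is a list of simulators, and we have not determined how the cost grows with that list.

Our guarantees are relative to the values $v_H$, which a particular real world may exceed. Actions and model classes are finite. With several commands, the bounds in Corollary 1 differ by a further factor of roughly $|U|^H$. We report no experiments. Training a neural critic by the game in Section 4.1 would be the natural empirical test.

## A Proofs

**Notation Recap.** The functions $Q_h$ and $L_h$ are defined by (1), with a superscript naming the system when needed. Both are nondecreasing in $h$ and in the critic. The simulator's optimal value function is $V^*_{sim}$.

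The first lemma collects the properties of the critics (2).

**Lemma 1.** *(a) $V_H$ is $H$-improvable in every world that follows the simulator. (b) It dominates every critic that is $H$-improvable in the simulator. (c) We have $v_1\le\dots\le v_T=\inf_{x:z(x)=z_0}V^*_{sim}(x)$ and $R(n,A,N)\le v_T$.*

*Proof.* (a) Let $M$ follow the simulator through $\chi$. We show by induction that $L_h^M\ge L_h^{sim}\circ\chi$. Equality holds for $h=0$ and at terminal states. Otherwise, take a command attaining $Q_h^{sim}(\chi(s))$ and play its matching action. Then
$$Q_h^M(s)\ge\mathbb E L_{h-1}^M(s')\ge\mathbb E L_{h-1}^{sim}(\chi(s'))=Q_h^{sim}(\chi(s)).$$
Since $\chi$ preserves readings, the induction step follows. By (2), $Q_H^M(s)\ge Q_H^{sim}(\chi(s))\ge V_H(s)$.

(b) Let $V$ be $H$-improvable in the simulator, and suppose $V\le V_H$ after time $t$. For $z\in Z_t$, $V(z)$ is at most the infimum in (2) computed from $V$. By monotonicity this is at most $V_H(z)$.

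(c) $V_H$ is $(H+1)$-improvable in the simulator, so (b) gives $V_H\le V_{H+1}$. For the critic $V_T$, backward induction gives $V_T(x)\le Q_T^{sim}(x)\le V^*_{sim}(x)$. Never stopping early gives $Q_T^{sim}\ge V^*_{sim}$. This proves the formula for $v_T$. Finally, duplicate commands to obtain $A$ actions and start the simulator at any $x$ reading $z_0$. This world follows the simulator, so $R\le V^*_{sim}(x)$. ∎

The next lemma turns improvability into a regret bound.

**Lemma 2.** *If $V$ is $H$-improvable in the real world, Algorithm 1 with $\eta=\sqrt{\log N/(nTA^H)}$ satisfies*
$$nV(z_0)-\sum_k\mathbb Er_k\le2\sqrt{nTA^H\log N}.$$

*Proof.* For a segment $\xi$, put $\ell=1-V(s_\tau)$ and $\hat\ell_i=\ell\,\mathbf 1\{i\text{ agrees with }\xi\}/q$. For $y\ge0$ we have $e^{-y}\le1-y+y^2/2$. Hence the logarithm of the total weight increases by at most $-\eta\ell+\eta^2\ell^2/(2q)$. The total weight starts at $N$ and is always at least the weight of the true model $*$. Summing over segments gives
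$$\sum(\ell-\hat\ell_*)\le\frac{\log N}{\eta}+\frac\eta2\sum\frac{\ell^2}{q}.\tag{4}$$

Condition on the history at the start of a segment. Let $P(\xi)=\prod_{i<\tau}p(s_{i+1}\mid s_i,a_i)$. Then $\xi$ occurs with probability $q(\xi)P(\xi)$, and $q(\xi)>0$ whenever $*$ agrees with $\xi$. Therefore
$$\mathbb E\hat\ell_*=1-Q_H(s_0)\le1-V(s_0),\qquad \mathbb E\frac{\ell^2}{q}\le\sum_\xi P(\xi)\le\sum_{\tau=1}^HA^\tau\le2A^H.$$
There are at most $nT$ segments, and the history determines whether another is played. Taking expectations in (4) yields
$$\mathbb E\sum\big(V(s_0)-V(s_\tau)\big)\le\frac{\log N}{\eta}+\eta nTA^H.$$
Within episode $k$, the sum telescopes to $V(z_0)-r_k$. ∎

We now construct the worlds for Theorem 1(b). Every state must offer a complete simulated motion, including states reached by mistakes. At the same time, the readings must not reveal which actions produce that motion. We arrange for many action sequences to reproduce it exactly for $H-1$ steps, while only a secret one is allowed to continue.

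**Construction.** Put $h=H-1\ge1$, $K=K_H$ and $V=V_h$. Compute $Q$ and $L$ in the simulator from $V$. Fix $\kappa>0$. For each nonterminal reading $z$, use (2) to choose a state $x_z$ with that reading and
$$Q_h(x_z)\le V(z)+\kappa.\tag{5}$$

Take disjoint sets of *digits* $F$ and $C$, whose sizes $f$ and $c$ attain $K_H$. The actions are the pairs $(u,b)\in U\times(F\cup C)$. Any remaining actions duplicate one of these. A *key* is one of the $K$ words in $F\times C^h$.

A state is a triple $(j,x,w)$ and has reading $z(x)$. Here $j\in[d]$ is a context that never changes, and $x\in X$. The buffer $w$ is either the symbol $\mathsf{open}$, the empty word $\varnothing$, or a word in $F\times C^i$ with $0\le i<h$. The initial state is $(j,x_{z_0},\varnothing)$ with $j$ uniform.

There is one world for each tuple of keys $(k_1,\dots,k_d)$, so there are $K^d\le N$ worlds. Action $(u,b)$ triggers the first applicable rule:

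1. If $w=\mathsf{open}$ or $wb=k_j$, draw $x'\sim p_{sim}(\cdot\mid x,u)$ and set $w'=\mathsf{open}$.
2. If $1\le|w|<h$ and $b\in C$, draw $x'\sim p_{sim}(\cdot\mid x,u)$ and set $w'=wb$.
3. Otherwise, draw $x'\sim p_{sim}(\cdot\mid x_{z(x)},u)$. Set $w'=b$ if $b\in F$, and $w'=\varnothing$ if $b\in C$.

The *keyless world* omits rule 1 and the open states.

**Lemma 3.** *Each of the $K^d$ worlds follows the simulator.*

*Proof.* Call $(j,x,w)$ *on track* if $w$ is $\mathsf{open}$ or a nonempty prefix of $k_j$. Let $\chi(j,x,w)=x$ at states that are terminal or on track. Let $\chi(j,x,w)=x_{z(x)}$ elsewhere. This map preserves readings. Fix a nonterminal state $s$ and a command $u$.

If $s$ is on track, play $u$ with the next digit of $k_j$, or with any digit if the buffer is open. Rule 1 or 2 applies. Thus $x'\sim p_{sim}(\cdot\mid x,u)$ and the next state is on track.

Otherwise, play $u$ with the first digit of $k_j$. This digit lies in $F$, whereas keys end in $C$, so rule 3 applies. Thus $x'\sim p_{sim}(\cdot\mid x_{z(x)},u)$ and the next state is on track.

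In both cases, $\chi(s')=x'$ has law $p_{sim}(\cdot\mid\chi(s),u)$. ∎

Without a key, the agent can do no better than in the game of Section 4.1.

**Lemma 4.** *Every policy has return at most $v_h+T\kappa$ in the keyless world.*

*Proof.* Define $G(j,x,w)=L_{h-|w|}(x)$ for $w\ne\varnothing$, and $G(j,x,\varnothing)=V(x)$. Then $G\ge V$ everywhere, $G=v_h$ initially, and $G=r$ at terminal states.

Under rule 2,
$$\mathbb EG(s')=\mathbb EL_{h-|w|-1}(x')\le Q_{h-|w|}(x)\le G(s).$$
Under rule 3, both possible buffers give $G(s')\le L_{h-1}(x')$. By (5),
$$\mathbb EG(s')\le Q_h(x_{z(x)})\le V(x)+\kappa\le G(s)+\kappa.$$
Summing over the $T$ steps proves the claim. ∎

The last lemma shows that keys are rarely found.

**Lemma 5.** *Draw the keys independently and uniformly. After any $nT$ adaptively chosen transitions, the output policy has expected return at most*
$$v_h+T\kappa+\frac{4nT}{dK}+\frac{2T}{K}.$$

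*Proof.* Call a transition a *guess in context $j$* if its state has context $j$ and $wb\in F\times C^h$. The guess succeeds if $wb=k_j$, which is visible from the next buffer. Transition laws depend on the keys only through whether a guess succeeds. So, given any history with no success in context $j$, the key $k_j$ is uniform on the words not yet guessed there.

Call a context *exposed* once it has had a successful guess or at least $K/2$ guesses. A guess in an unexposed context succeeds with conditional probability at most $2/K$. In expectation, at most $2nT/K$ contexts therefore become exposed through a success. At most $2nT/K$ contexts receive $K/2$ or more guesses. The context of a fresh test episode is thus exposed with probability at most $4nT/(dK)$.

Now condition on the training history and on an unexposed test context $j$. Couple the test episode with an episode of the same policy in the keyless world, so that they coincide until $k_j$ is guessed. The keyless episode is independent of $k_j$ and contains at most $T$ guesses. The key is uniform on more than $K/2$ words. Hence the episodes differ with probability at most $2T/K$. Since rewards lie in $[0,1]$, Lemma 4 completes the proof. ∎

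**Proof of Theorem 1.** Part (a) combines Lemmas 1(a) and 2. For (b), Lemma 3 shows that the constructed class is admissible. Any learner's worst return on this class is at most its average return, which Lemma 5 bounds. Since $R$ is an infimum over classes, we may let $\kappa\to0$. ∎

**Proof of Corollary 1.** The upper bound is Theorem 1(a). If $R\ge v$, Theorem 1(b) gives
$$\frac nd\ge\frac{\epsilon K_H}{4T}-1\ge\frac{\epsilon K_H}{8T}.$$
The lower bound follows because $d\ge\log N/(2H\log A)$.

For the limit, put $H=\min(\lfloor\alpha\rfloor,T)$. The error in Theorem 1(a) tends to zero. If $H<T$, so does the error in Theorem 1(b) at horizon $H+1$, by (3). If $H=T$, use Lemma 1(c). ∎

**Proof of Corollary 2.** By Lemma 1(a), it suffices to show $v_H\ge v-\epsilon$. If $H=T$, this follows from Lemma 1(c). Otherwise, apply Theorem 1(b) at horizon $H+1$, where $K_{H+1}\ge2^H$ and $d\ge1$. This gives $v\le v_H+4T(n+1)2^{-H}\le v_H+\epsilon$. ∎

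**Proof of Theorem 2.** We may assume $v>0$. Since $q\ge1/A$, we have $0<\beta\le1$. Convexity then gives $e^{\beta y}-1\le\beta(e^y-1)$ for all real $y$. Let $W$ and $W'$ be the total weight before and after a step, and let $\Delta=V(s')-V(s)$. Then
$$\log\frac{W'}{W}\le q(e^{\beta\lambda\Delta}-1)\le q\beta(e^{\lambda\Delta}-1)=\frac{e^{\lambda V(s')}-e^{\lambda V(s)}}{Ae^\lambda}.$$
The right side telescopes within each episode, whatever its length. Hence
$$\log W_{\mathrm{final}}-\log N\le\frac1{Ae^\lambda}\sum_k\big(e^{\lambda r_k}-e^{\lambda v}\big).$$

The log-weight of the good policy changes only when its action is played. It then changes by $\lambda\beta\Delta$, where $\beta$ is fixed before the transition and $\Delta$ has nonnegative conditional mean. Therefore $\mathbb E\log W_{\mathrm{final}}\ge0$.

Using $e^{\lambda r}\le1+(e^\lambda-1)r$ on $[0,1]$ and $e^{\lambda v}\ge1+\lambda v$, we obtain
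$$\sum_k\mathbb Er_k\ \ge\ \frac{\lambda}{e^\lambda-1}\,nv-\frac{e^\lambda}{e^\lambda-1}A\log N\ \ge\ \Big(1-\frac\lambda2\Big)nv-\Big(1+\frac1\lambda\Big)A\log N.$$
Take $\lambda=\sqrt{2A\log N/(nv)}$. For the last claim, use $V_1$ and the one-step plans of the $N$ models. The true model's plan satisfies the hypothesis by Lemma 1(a). ∎

**Proof of Theorem 3.** Put $m=\lfloor T/H\rfloor$ and $d=\lfloor\log N/\log K\rfloor$. A reading consists of the time and a status: *running*, *won* or *lost*. Their terminal rewards are $1/2$, $1$ and $0$. Episodes begin running, and the other two statuses are absorbing. The first $mH$ steps form $m$ blocks of length $H$. After them, only the time changes.

*The simulator.* At the first step of a block, a running state becomes *lucky* with probability $1/m$. This flag is hidden and persists through the block. At the block's last step, a lucky state wins with probability $1/2+\epsilon$ and otherwise loses. An unlucky state keeps running and its flag is cleared.

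At block boundaries the reading determines the state. Running whole blocks in (2) therefore gives
$$v_H\ge\tfrac12+\epsilon\big(1-(1-1/m)^m\big)\ge\tfrac12+\tfrac58\epsilon.$$

*The worlds.* Each episode has a uniform, observed context $j\in[d]$. A world assigns to each context a key $k_j\in[m]\times[A]^{H-1}\times[A-1]$, so there are $K^d\le N$ worlds.

While the episode is running, the first transition of a block draws $y\in[m]$ uniformly. The state records $y$ followed by the block's actions so far. At the last step, action $A$ *passes*: it clears the record and keeps the episode running. Any other action *bets* on $(y,a_1,\dots,a_H)$. A bet on $k_j$ wins with probability $1/2+\epsilon$, and any other bet wins with probability $1/2$. A bet that does not win loses.

To see that these worlds follow the simulator, map a running mid-block state to lucky exactly when its record is a prefix of $k_j$. At a block's start, play the key's first action, which leads to a lucky state with probability $1/m$. At a lucky state, play the key's next action. At an unlucky state, play anything and pass at the last step.

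*The bound.* An episode contains at most one bet, so every policy has return $1/2+\epsilon\Pr(\text{bet on }k_j)$. Draw the keys independently and uniformly. Condition on the test context $j$ and on the keys of the other contexts.

Let $P_k$ be the law, when $k_j=k$, of the training history followed by the test episode, cut off before the outcome of any test bet. Let $P_0$ be the same law when all bets in context $j$ are fair. Let $n_k$ count training bets on $k$ in context $j$, so that $\sum_k\mathbb E_0n_k\le n/d$. By the chain rule,
$$\mathrm{KL}(P_0\|P_k)=-\tfrac12\log(1-4\epsilon^2)\,\mathbb E_0n_k\le3\epsilon^2\,\mathbb E_0n_k.$$
Since $K\ge6$ and $n\le dK/(24\epsilon^2)$, the inequalities of Pinsker and Jensen give
$$\frac1K\sum_kP_k(\text{the test episode bets on }k)\le\frac1K+\sqrt{\frac{3\epsilon^2n}{2dK}}\le\frac16+\frac14<\frac12.$$
Thus $R\le1/2+\epsilon/2\le v_H-\epsilon/8$. ∎

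**Proof of Proposition 1.** Let $\mu_t(s)$ be the probability that a segment starts at state $s$ at time $t$. It depends only on $\sigma_0,\dots,\sigma_{t-1}$, so it is the same during stage $t$ and under the output policy.

Let $P_M(\cdot\mid s)$ be the law in model $M$ of the uniformly random steps recorded from $s$, and let $P_*$ be the true law. Put
$$D_M(s)=\sum_\xi\Big(\sqrt{P_M(\xi\mid s)}-\sqrt{P_*(\xi\mid s)}\Big)^2,\qquad \bar D_M=\sum_s\mu_t(s)D_M(s).$$
Condition on the earlier stages, and give an episode with no record likelihood ratio 1. The square root of one episode's likelihood ratio between $M$ and the truth has mean $1-\bar D_M/2$. By Markov's inequality, the likelihood of $M$ is at least that of the truth with probability at most $e^{-m\bar D_M/2}$. A union bound shows that, with probability at least $1-\delta$, every fitted model $\hat M$ has $\bar D_{\hat M}\le2\log(NT/\delta)/m$.

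Extend any plan deterministically to $\min(H,T-t)$ steps. Uniform actions select each of its action sequences with probability at least $A^{-H}$. Its laws in $\hat M$ and in reality are therefore within squared Hellinger distance $A^HD_{\hat M}(s)$, and within total variation $\sqrt{A^HD_{\hat M}(s)}$.

Apply this to the true model's plan and to $\sigma_t$, which is optimal in $\hat M$. By Lemma 1(a), running $\sigma_t$ from $s$ in reality gives
$$\mathbb E V_H(s_\tau)\ge V_H(s)-2\sqrt{A^HD_{\hat M}(s)}.$$
Sum against $\mu_t$, which has mass at most 1, and apply Cauchy–Schwarz. Summing over $t$ and telescoping over segments gives the result. ∎
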